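# Belief functions and syntax-independent default reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets showed through examples that their system LCD handles irrelevance, inheritance, ambiguity and duplicated rules. We state general forms of these requirements and construct a belief-function system that satisfies all of them, together with system P, on every consistent default base over a finite propositional vocabulary. Its conclusions are unchanged when the base is replaced by any equivalent one. It also satisfies syntax splitting, lets every subclass inherit a theory attached to a class through new atoms, and stays silent when independent bases disagree. A second system replaces this last property by rational monotonicity. We prove that no system has all of these properties together with rational monotonicity, and that two stronger forms of inheritance are incompatible with invariance under equivalence.

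## 1. Introduction

A default base is a collection of rules that admit exceptions. Benferhat, Saffiotti and Smets (1995, 2000) list five desiderata for reasoning from such a base. We read them as follows, and give exact statements in section 2.

- *Rationality*: the conclusions include the rules of the base, are consistent, and are closed under system **P** (Kraus et al., 1990).
- *Specificity*: a rule about a subclass overrides a rule about a superclass.
- *Property inheritance*: if rules about new properties and new subclasses are attached to a class, every old subclass inherits their consequences, however exceptional it is. The old conclusions are not disturbed.
- *Ambiguity preservation*: when two independent bases support opposite conclusions, their union supports neither.
- *Syntax independence*: bases with the same models have the same consequences.

The main result of Benferhat et al. is that their system LCD is strictly stronger than **P** and treats the standard test cases correctly. The last three desiderata are checked on examples, and two of them fail in the generality above. LCD decides a conflict between independent arguments when one side has two rules and the other has one. It also distinguishes "birds fly and have legs" from the pair "birds fly", "birds have legs": only the pair gives legs to penguins.

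Later work has established inheritance in general forms. Syntax splitting (Kern-Isberner et al., 2020) and its conditional version hold for lexicographic inference, system W and c-inference (Heyninck et al., 2023; Beierle et al., 2024). All three make the same syntactic distinction as LCD. Systems **P** and **Z** are syntax independent, but they block inheritance and fail syntax splitting. Weydert (2003) and Heyninck et al. (2025) found inheritance and syntax independence to be incompatible under further assumptions, such as invariance under arbitrary permutations of worlds, or comparison of worlds only through the rules they verify and violate.

In this paper we show that, without such assumptions, the five desiderata can be met together for consistent bases over finite vocabularies (Theorem 1). The idea is to recover a canonical set of rules from the models of the base, and to apply Dempster's rule to that set. A variant satisfies rational monotonicity instead of ambiguity preservation, and extends system **Z** (Theorem 2). We know of no earlier system that combines invariance under equivalence even with plain syntax splitting. Our systems do not satisfy conditional syntax splitting in full. Theorem 3 shows that no system meeting the first and the last desideratum can.

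Section 2 fixes the background and the postulates. Section 3 constructs canonical bases, and section 4 defines the two consequence relations. Section 5 proves that they have the stated properties. Section 6 gives three impossibility results.

## 2. Background

All vocabularies are finite. For a set $X$ of atoms, $\mathcal L(X)$ is the propositional language and $\Omega_X$ the set of worlds over $X$. We write $\Omega$ for the worlds over the whole vocabulary and $[\alpha]$ for the models of $\alpha$. A default $d=\alpha\to\beta$ is *verified* on $V_d=[\alpha\wedge\beta]$ and *violated* on $F_d=[\alpha\wedge\neg\beta]$.

### 2.1. Rankings

A *ranking* is a map $\kappa:\Omega\to[0,\infty)$, extended to sets by taking minima, with $\kappa(\emptyset)=\infty$. It satisfies $d$ if $\kappa(V_d)<\kappa(F_d)$, and is a *model* of a base if it satisfies all its rules. **All bases are assumed finite and consistent**, where consistent means having a model. In particular, $V_d\ne\emptyset$ for each rule $d$.

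A ranking induces a consequence relation: $\beta$ follows from $\alpha$ if the least worlds of $[\alpha]$ satisfy $\beta$. The relations so obtained are exactly those that satisfy **P** and rational monotonicity and derive $\bot$ only from unsatisfiable formulae (Lehmann and Magidor, 1992). Each base has a pointwise least integer-valued model $z$, which induces system **Z** (Pearl, 1990).

Two bases are *equivalent* if they have the same models. This is the case whenever each derives the other in **P**.

### 2.2. Belief functions

A simple support function gives mass $1-s$ to one set and mass $s$ to $\Omega$. When there is no conflict, Dempster's rule multiplies the plausibilities of singletons. Dempster's conditioning gives
$$bel([\beta]\mid[\alpha])=1-pl([\alpha\wedge\neg\beta])/pl([\alpha])$$
(Shafer, 1976). Following Benferhat et al. (1995), a belief function depending on an infinitesimal $\varepsilon$ is an *εbf-model* of $\alpha\to\beta$ if this conditional belief tends to 1 as $\varepsilon\to0$.

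### 2.3. The postulates

An *operator* assigns a consequence relation $\mathrel{|\!\sim}_\Delta$ to each base $\Delta$ over each vocabulary.

**(R)** The relation $\mathrel{|\!\sim}_\Delta$ contains $\Delta$, satisfies **P**, and derives $\bot$ only from unsatisfiable formulae.

Specificity follows from (R): the rules $p\to b$ and $p\to\neg f$ give $p\wedge b\mathrel{|\!\sim}\neg f$ by cautious monotonicity.

**(S)** Equivalent bases have the same consequence relation. The operator commutes with renaming atoms and with exchanging an atom and its negation.

**Definition 1.** Let the vocabulary be partitioned into $X$ and $Y$, and let $\beta\in\mathcal L(X)$ be satisfiable. A base $\Gamma$ is *attached to* $\beta$ if:

- each of its rules is of the *first kind* $\beta\wedge\gamma\to\delta$ or of the *second kind* $\gamma\to\beta$, with $\gamma,\delta\in\mathcal L(Y)$ (we write $\beta\to\delta$ when $\gamma=\top$);
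- some $y_0\in\Omega_Y$ satisfies $\neg\gamma\vee\delta$ for every rule of the first kind and $\neg\gamma$ for every rule of the second kind.

Rules of the first kind describe new properties of $\beta$, and rules of the second kind introduce new subclasses. If there are no rules of the second kind, the existence of $y_0$ follows from consistency.

**(I)** Let $\Delta$ be a base over $X$, and let $\Gamma$ be attached to $\beta$. Then:

- **(I1)** for $\alpha,\alpha'\in\mathcal L(X)$, we have $\alpha\mathrel{|\!\sim}_{\Delta\cup\Gamma}\alpha'$ iff $\alpha\mathrel{|\!\sim}_\Delta\alpha'$;
- **(I2)** for satisfiable $\alpha\in\mathcal L(X)$ with $\alpha\models\beta$, and $\gamma,\delta\in\mathcal L(Y)$, we have $\alpha\wedge\gamma\mathrel{|\!\sim}_{\Delta\cup\Gamma}\delta$ iff $\beta\wedge\gamma\mathrel{|\!\sim}_\Gamma\delta$.

With $\Gamma=\emptyset$, (I1) says that unused atoms do not matter. With $\beta=\top$, any base over $Y$ is attached, and (I) gives the relevance and independence postulates that make up syntax splitting.

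**Definition 2.** Let the vocabulary be partitioned into $X$, $Y$ and $W$. Bases $\Delta_1$ over $X\cup W$ and $\Delta_2$ over $Y\cup W$ are *independent* if some $x_0\in\Omega_X$ falsifies all antecedents of $\Delta_1$ and some $y_0\in\Omega_Y$ falsifies all antecedents of $\Delta_2$, whatever the values of the atoms in $W$.

Thus each base can be made inapplicable without affecting the other.

**(A)** Let $\Delta_1,\Delta_2$ be independent, and let $\alpha_1\in\mathcal L(X)$, $\alpha_2\in\mathcal L(Y)$, $\gamma\in\mathcal L(W)$ be satisfiable. Let $\psi\in\mathcal L(W)$. If $\alpha_1\wedge\gamma\mathrel{|\!\sim}_{\Delta_1}\psi$ and $\alpha_2\wedge\gamma\mathrel{|\!\sim}_{\Delta_2}\neg\psi$, then neither $\psi$ nor $\neg\psi$ follows from $\alpha_1\wedge\alpha_2\wedge\gamma$ under $\Delta_1\cup\Delta_2$.

## 3. Canonical bases

We first recover from the models of $\Delta$ the classes that it speaks about. We then describe their normal members by clauses.

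The first step uses the known connection between preferential logic and convex geometries (see Marti, 2020). It is modelled on the critical circuits of Korte and Lovász (see Yoshikawa et al., 2017). The second step uses prime implicates, as Bienvenu et al. (2008) do in belief revision, together with the dominance rule for covering tables (McCluskey, 1956). Other normal forms for default bases are studied by Beierle and Haldimann (2022).

**Definition 3.** For nonempty $A\subseteq\Omega$, let
$$\mathrm{cl}(A)=\{\omega:\kappa(\omega)\ge\kappa(A)\text{ for every model }\kappa\text{ of }\Delta\}.$$
Such sets are called *classes*. The *normal set* $N(C)$ of a class $C$ consists of the worlds that are least in $C$ for some model. The class of a rule $d$ is $C_d=\mathrm{cl}(V_d)$.

In every model, $\kappa(\mathrm{cl}(A))=\kappa(A)$. So $\mathrm{cl}$ is a closure operator, and sets with the same rank in all models have the same closure. Also $F_d\subseteq C_d$, and a class $C$ contains $V_d$ iff it contains $C_d$. Put
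$$\Phi(A)=\bigcup\{F_d:d\in\Delta,\ V_d\subseteq A\}.$$

**Lemma 1.** Let $C=\mathrm{cl}(A)$. Then:

a) some model $\kappa$ ranks every world outside $C$ strictly below $\kappa(C)$;

b) $C=A\cup\Phi(C)$ and $N(C)=C\setminus\Phi(C)$. In particular, $\emptyset\ne N(C)\subseteq A$.

*Proof.* We adapt the tolerance construction of Pearl (1990). Observe that, in any model, a least world of a nonempty set $S$ lies outside $\Phi(S)$.

Put $A_0=\Omega$ and $A_{i+1}=A\cup\Phi(A_i)$. Since $\Phi$ is monotone, the sequence decreases to a set $A_m=A\cup\Phi(A_m)$. For $i\ge m$, continue instead with $A_{i+1}=\Phi(A_i)$. The sequence still decreases, and by the observation it reaches $\emptyset$. As $\Phi(A_i)\subseteq A_{i+1}$ for all $i$, the ranking $\kappa(\omega)=\max\{i:\omega\in A_i\}$ is a model.

In every model the least worlds of $A_m$ lie in $A$, so $A_m\subseteq C$. Under $\kappa$, the worlds outside $A_m$ have rank below $m\le\kappa(A)$. Hence $C=A_m$, and (a) holds. The worlds of $C\setminus\Phi(C)$ have rank $m$, so they belong to $N(C)$. The reverse inclusion is the observation. ∎

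Thus $\Phi(C)=C\setminus N(C)$ depends only on the models. So does the set of exceptions to $C$ that no smaller class accounts for:
$$R(C)=\Phi(C)\setminus\bigcup\{\Phi(D):D\subsetneq C\text{ a class}\}=\Phi(C)\setminus\bigcup\{F_d:C_d\subsetneq C\}.$$
Note that $R(C)$ is empty unless $C$ is the class of a rule.

A *cube* is the set of models of a consistent conjunction of literals. A *prime cube* of $C$ is a maximal cube disjoint from $N(C)$. For $\omega\in R(C)$, let $T_C(\omega)$ be the set of prime cubes of $C$ that contain $\omega$. It is nonempty, because $\{\omega\}$ is a cube.

**Definition 4.** A prime cube of $C$ is *retained* if it belongs to an inclusion-minimal member of the family $\{T_C(\omega):\omega\in R(C)\}$. The *canonical base* $\Delta^*$ has one default $(C,\tau)$ for each class $C$ and each retained cube $\tau$ of $C$. This default is verified on $C\setminus\tau$ and violated on $C\cap\tau$.

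**Lemma 2.** The base $\Delta^*$ depends only on the models of $\Delta$, and is equivalent to $\Delta$.

*Proof.* Classes, $N$ and $R$ depend only on the models, which gives the first claim. In a model of $\Delta$, the least worlds of $C$ lie in $N(C)$, hence outside every prime cube of $C$. So it is a model of $\Delta^*$.

Conversely, let $\kappa$ be a model of $\Delta^*$. We show by induction on classes that each least world $\omega$ of $C$ lies in $N(C)$. If $\omega\in\Phi(D)$ for a class $D\subsetneq C$, then $\omega$ is least in $D$, contrary to the induction hypothesis. If $\omega\in R(C)$, then $T_C(\omega)$ contains a retained cube $\tau$, and $\kappa$ fails $(C,\tau)$. Hence $\omega\in N(C)$. Since $N(C_d)\subseteq V_d$ and $F_d\subseteq C_d$, the ranking $\kappa$ satisfies every $d\in\Delta$. ∎

**Example 1.** Let $\Delta=\{b\to f,\ b\to l,\ p\to\neg f,\ p\to b\}$, where the atoms stand for "bird", "flies", "has legs" and "penguin". The classes of the rules are $[b\vee p]$ and $[p]$, with normal sets $[b\wedge f\wedge l\wedge\neg p]$ and $[p\wedge b\wedge\neg f]$. The minimal sets $T_C(\omega)$ are $\{[\neg f]\}$ and $\{[\neg l]\}$ for the first class, and $\{[f]\}$ and $\{[\neg b]\}$ for the second. So
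$$\Delta^*=\{b\vee p\to f,\quad b\vee p\to l,\quad p\to\neg f,\quad p\to b\}.$$
The equivalent base $\Delta'=\{b\to f\wedge l,\ p\to b\wedge\neg f\}$ has the same canonical base. ∎

## 4. Entailment based on canonical bases

Give each $e\in\Delta^*$ a weight $w(e)>0$. Represent $e$ by the simple support function with mass $1-\varepsilon^{w(e)}$ on $\Omega\setminus F_e$ and mass $\varepsilon^{w(e)}$ on $\Omega$. Let $bel_w$ be the combination of these functions by Dempster's rule, and put
$$\kappa_w(\omega)=\sum\{w(e):e\in\Delta^*,\ \omega\in F_e\}.$$
This is the construction of Benferhat et al. (1995), applied to $\Delta^*$ instead of $\Delta$. Sums of this form also underlie c-representations (Kern-Isberner, 2001).

**Lemma 3.** For satisfiable $\alpha$, $bel_w$ is an εbf-model of $\alpha\to\beta$ iff $\kappa_w$ satisfies $\alpha\to\beta$.

*Proof.* Each $F_e$ lies in $\Phi(\Omega)$. So all focal elements contain $N(\Omega)$, and there is no conflict. Hence $pl_w(\{\omega\})=\varepsilon^{\kappa_w(\omega)}$, and
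$$\varepsilon^{\kappa_w(A)}\le pl_w(A)\le|\Omega|\,\varepsilon^{\kappa_w(A)}$$
for nonempty $A$. The conditioning formula gives the claim. ∎

**Definition 5.** A weighting $w$ is *admissible* if $w(C,\tau)>\kappa_w(N(C))$ for every $(C,\tau)\in\Delta^*$.

In other words, the normal set of a class must be infinitely more plausible than the failure of a source that reports on that class. We single out the *Z-weighting* $w_Z(C,\tau)=K^{z(C)}$, where $K>\max(1,|\Delta^*|)$. The order that it induces on worlds does not depend on $K$. It is the lexicographic order (Benferhat et al., 1993; Lehmann, 1995) of $\Delta^*$.

**Lemma 4.**

a) If $w$ is admissible, then $\kappa_w$ is a model of $\Delta$.

b) The Z-weighting is admissible, and $z(\omega)<z(\omega')$ implies $\kappa_{w_Z}(\omega)<\kappa_{w_Z}(\omega')$.

*Proof.* a) We have $\kappa_w(C\setminus\tau)\le\kappa_w(N(C))<w(C,\tau)\le\kappa_w(C\cap\tau)$. Now apply Lemma 2.

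b) If $\omega$ violates $(C,\tau)$, then $z(C)\le z(\omega)-1$. Therefore $\kappa_{w_Z}(\omega)<K^{z(\omega)}$ for every $\omega$. Applied to a $z$-least world of a class, which is normal in it, this gives admissibility.

If $z(\omega')=j\ge1$, then $\omega'$ violates some $(C,\tau)$ with $z(C)=j-1$. Otherwise, lowering $z(\omega')$ by one would give a smaller model of $\Delta^*$, and hence of $\Delta$. Thus $\kappa_{w_Z}(\omega')\ge K^{j-1}>\kappa_{w_Z}(\omega)$ whenever $z(\omega)<j$. ∎

We can now define two operators, called CD (canonical base and Dempster's rule) and CZ. In both, everything follows from an unsatisfiable formula. For satisfiable $\alpha$:

**(CD)** $\alpha\mathrel{|\!\sim}_{cd}\beta$ iff $bel_w$ is an εbf-model of $\alpha\to\beta$ for every admissible $w$.

**(CZ)** $\alpha\mathrel{|\!\sim}_{cz}\beta$ iff $bel_{w_Z}$ is an εbf-model of $\alpha\to\beta$.

Quantifying over a family of priorities or weights, as in (CD), is the approach of conditional entailment (Geffner and Pearl, 1992) and of c-inference.

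**Lemma 5.** CD and CZ satisfy (R) and (S).

*Proof.* By Lemmas 3 and 4, each relation is the intersection of a nonempty family of relations induced by models of $\Delta$. This gives (R). The construction uses only the models of $\Delta$ and the family of cubes, which is preserved by renaming or negating atoms. This gives (S). ∎

**Example 2.** Let $w_1,\dots,w_4$ be the weights of the four canonical defaults of Example 1, in the order listed. Admissibility means $w_3,w_4>w_1$. Then $\kappa_w([p\wedge l])=w_1$ and $\kappa_w([p\wedge\neg l])=w_1+w_2$. So penguins have legs, whether we start from $\Delta$ or from $\Delta'$.

By contrast, the two worlds of $[p\wedge b\wedge\neg f]$ verify and violate the same rules of $\Delta'$. LCD, lexicographic inference, system W and c-inference therefore lose this conclusion when $\Delta$ is rewritten as $\Delta'$. ∎

## 5. Analysis of CD- and CZ-consequence

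Postulates (I) and (A) refer to the way a base is written, while $\Delta^*$ has forgotten it. We must show that $\Delta^*$ respects every decomposition of the two types.

### 5.1. Property inheritance

Let $\Delta$ be a base over $X$, let $\Gamma$ be attached to $\beta$, and put $B=[\beta]\subseteq\Omega_X$. Let $\Gamma^0$ be the base over $Y$ formed by the rules $\gamma\to\delta$ for which $\beta\wedge\gamma\to\delta$ is a rule of the first kind. The subscripts $X$ and $Y$ mark objects computed from $\Delta$ and from $\Gamma^0$. Unmarked objects refer to $\Delta\cup\Gamma$.

Each $d\in\Gamma$ has $V_d=B\times V'_d$ for a nonempty $V'_d\subseteq\Omega_Y$. Let $G$ be the set of worlds that violate a rule of the second kind. It is disjoint from $B\times\Omega_Y$. No world $(x,y_0)$ violates any rule of $\Gamma$. We use two facts about models.

**(M1)** If $\kappa$ is a model of $\Delta$ over $X\cup Y$, then $x\mapsto\kappa(\{x\}\times\Omega_Y)$ is a model of $\Delta$ over $X$. If $\kappa$ is a model of $\Gamma$, then $y\mapsto\kappa(B\times\{y\})$ is a model of $\Gamma^0$.

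**(M2)** Let $\mu$ be a model of $\Delta$, and let $\lambda$ be a model of $\Gamma^0$ with minimum 0. Then the following is a model of $\Delta\cup\Gamma$:
$$(\mu*\lambda)(x,y)=\begin{cases}\mu(x)+\lambda(y)&\text{if }x\in B,\\ 1+\max\mu+\max\lambda&\text{if }(x,y)\in G,\\ \mu(x)&\text{otherwise.}\end{cases}$$

Fact (M1) is immediate. For (M2), the minimum over $y$ is $\mu(x)$, a set $B\times S$ has rank $\mu(B)+\lambda(S)$, and $G$ lies above all other worlds. In particular, $\Delta\cup\Gamma$ is consistent.

**Lemma 6.** There are a finite set $E$, classes $D_e$ of $\Gamma^0$ and sets $H_e\subseteq\Omega_Y$ for $e\in E$, all independent of $\Delta$, such that $(\Delta\cup\Gamma)^*$ is in bijection with the disjoint union of $\Delta^*$ and $E$, as follows.

a) The default corresponding to $(C,\sigma)\in\Delta^*$ has class $\hat C=\mathrm{cl}(C\times\Omega_Y)$, and
$$N_X(C)\times\{y_0\}\subseteq N(\hat C)\subseteq N_X(C)\times\Omega_Y.\tag{1}$$
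Its violation set is the union of $(C\cap\sigma)\times\Omega_Y$ and a subset of $G$.

b) The default corresponding to $e\in E$ has class $\mathrm{cl}(B\times D_e)$. The normal set of this class is $B'\times N_Y(D_e)$, where $B'$ is $B$ or $N_X(\mathrm{cl}_X(B))$. The violation set of the default misses $\Omega_X\times\{y_0\}$ and meets $B\times\Omega_Y$ in $B\times H_e$.

*Proof.* **Step 1: the classes of the rules.** Put $\bar B=\mathrm{cl}_X(B)$. For a class $D\ne\Omega_Y$ of $\Gamma^0$, put $\tilde D=\mathrm{cl}(B\times D)$.

By (M1), a rule of $\Delta$ with class $C$ over $X$ has class $\hat C$ in the union. A rule $d\in\Gamma$ has class $\tilde D$ if $D=\mathrm{cl}_Y(V'_d)$ differs from $\Omega_Y$. Otherwise it has class $\hat C$ with $C=\bar B$, and we call it a *top* rule. So only classes of the forms $\hat C$ and $\tilde D$ can contribute canonical defaults.

Since $y_0$ violates no rule of $\Gamma^0$, some model of $\Gamma^0$ has $y_0$ as its only world of rank 0. For a rule of the second kind $y_0\notin V'_d$, hence $y_0\notin\mathrm{cl}_Y(V'_d)$. Such a rule is therefore never a top rule.

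Given $C$, take $\mu$ from Lemma 1(a), and take any model $\lambda$ of $\Gamma^0$ with minimum 0. Scale $\mu$ until its distinct values differ by more than $\max\lambda$. In $\mu*\lambda$, every $(x,y)\notin G$ with $x\notin C$ lies strictly below $C\times\Omega_Y$. Hence
$$C\times\Omega_Y\subseteq\hat C\subseteq(C\times\Omega_Y)\cup G.\tag{2}$$

Given $D$, take $\lambda$ from Lemma 1(a), shifted to have minimum 0, and take any model $\mu$ of $\Delta$. Scale $\lambda$ until its distinct values differ by more than $\max\mu$. As $D\ne\Omega_Y$, we have $\lambda(D)>\max\mu$. The same argument gives
$$B\times D\subseteq\tilde D\subseteq(B\times D)\cup G.\tag{3}$$

By (2) and (3), the maps $C\mapsto\hat C$ and $D\mapsto\tilde D$ are injective. A class $\tilde D$ contains no set $\{x\}\times\Omega_Y$, so it differs from every $\hat C$. Moreover:

- $\hat C$ contains the verifying set of a rule of $\Delta$ iff $C$ does so over $X$. It contains that of a rule of $\Gamma$ iff $B\subseteq C$.
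- $\tilde D$ contains the verifying set of no rule of $\Delta$. It contains that of $d\in\Gamma$ iff $V'_d\subseteq D$.

**Step 2: the classes $\tilde D$.** By Step 1 and Lemma 1(b),
$$\Phi(\tilde D)=\bigcup\{F_d:d\in\Gamma,\ V'_d\subseteq D\},\qquad \tilde D=(B\times D)\cup\Phi(\tilde D),\qquad N(\tilde D)=B\times N_Y(D).$$
The rules with a strictly smaller class are the $d\in\Gamma$ with $\mathrm{cl}_Y(V'_d)\subsetneq D$. Thus $\tilde D$, $N(\tilde D)$ and $R(\tilde D)$ do not depend on $\Delta$, and neither do the canonical defaults with class $\tilde D$. We put these defaults in $E$, with $D_e=D$.

A cube misses a product iff it misses one of the factors. So a prime cube of $\tilde D$ has the form $\sigma\times\Omega_Y$ with $\sigma\cap B=\emptyset$, or the form $\Omega_X\times\rho$. Take $H_e=\emptyset$ in the first case and $H_e=D\cap\rho$ in the second. The violation set lies in $\Phi(\tilde D)$, so it misses $\Omega_X\times\{y_0\}$. This proves (b) for these defaults.

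**Step 3: the classes $\hat C$ with $C\ne\bar B$.** Either $B\not\subseteq C$, and no rule of $\Gamma$ has its class inside $\hat C$; or $\bar B\subsetneq C$, and every rule of $\Gamma$ has its class strictly inside $\hat C$. In both cases
$$N(\hat C)=(N_X(C)\times\Omega_Y)\cap S,\qquad R(\hat C)=(R_X(C)\times\Omega_Y)\cap S,$$
where $S$ is $\Omega$ in the first case and the set of worlds violating no rule of $\Gamma$ in the second. Since $\Omega_X\times\{y_0\}\subseteq S$, (1) holds.

By (1), a cube $\sigma\times\rho$ with $y_0\in\rho$ misses $N(\hat C)$ iff $\sigma$ misses $N_X(C)$, and then $\sigma\times\Omega_Y$ misses $N(\hat C)$ too. So the prime cubes that meet $\Omega_X\times\{y_0\}$ are exactly the $\sigma\times\Omega_Y$ with $\sigma$ prime for $C$. Identifying $\sigma\times\Omega_Y$ with $\sigma$, we obtain
$$T_{\hat C}(x,y)\supseteq T_{\hat C}(x,y_0)=T_C(x)\tag{4}$$
whenever $x\in R_X(C)$ and $(x,y)\in R(\hat C)$. As $R_X(C)\times\{y_0\}\subseteq R(\hat C)$, the families in Definition 4 for $\hat C$ and for $C$ have the same minimal members. Hence the retained cubes correspond, and (2) gives (a).

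**Step 4: the class $\hat C$ with $C=\bar B$.** Here $N_X(C)\subseteq B$ by Lemma 1(b), so
$$N(\hat C)=N_X(C)\times N_Y(\Omega_Y).$$
As $y_0\in N_Y(\Omega_Y)$, (1) holds again.

A world $(x,y)\in R(\hat C)$ violates a rule of $\Delta$ with class $C$, or a top rule, which is of the first kind. In either case $x\in C$. It violates no rule with a smaller class, so $x\in R_X(C)\cup N_X(C)$.

- If $x\in R_X(C)$, then $(x,y_0)\in R(\hat C)$, and (4) holds as before.
- If $x\in N_X(C)$, then $(x,y)\in R(\hat C)$ iff $y\in R_Y(\Omega_Y)$. In that case $T_{\hat C}(x,y)=\{\Omega_X\times\rho:\rho\in T_{\Omega_Y}(y)\}$.

The sets $T_{\hat C}(x,y_0)$ of the first case and the sets of the second case are nonempty and have no cube in common. So the retained cubes of $\hat C$ are the $\sigma\times\Omega_Y$ with $\sigma$ retained for $C$, and the $\Omega_X\times\rho$ with $\rho$ retained for the class $\Omega_Y$ of $\Gamma^0$. The former satisfy (a). For the latter we add an index $e$ to $E$, with $D_e=\Omega_Y$ and $H_e=\rho$. These data do not depend on $\Delta$, and $y_0\notin\rho$, so (b) holds. ∎

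**Lemma 7.** CD and CZ satisfy (I).

*Proof.* Write a weighting of $(\Delta\cup\Gamma)^*$ as $w=(u,v)$, with $u$ defined on $\Delta^*$ and $v$ on $E$. Put $\lambda_v(y)=\sum\{v(e):y\in H_e\}$. By Lemma 6,
$$\kappa_w(x,y)\ge\kappa_w(x,y_0)=\kappa_u(x)\quad\text{for all }x,\tag{5}$$
$$\kappa_w(x,y)=\kappa_u(x)+\lambda_v(y)\quad\text{for }x\in B.\tag{6}$$
Lemma 6 with $\Delta=\emptyset$ shows that $v$ is also a weighting of $\Gamma^*$, whose ranking equals $\lambda_v(y)$ on $B\times\Omega_Y$. So $w$ and $u$ agree on the inferences compared in (I1), and $w$ and $v$ agree on those compared in (I2). Multiplying $v$ by a positive constant changes neither statement.

Consider CD. By (1) and (5), the admissibility conditions for the defaults of Lemma 6(a) say exactly that $u$ is admissible for $\Delta$. In that case $\kappa_u$ is a model of $\Delta$, so $\kappa_u(B')=\kappa_u(B)$. The remaining conditions then read
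$$v(e)>\kappa_u(B)+\lambda_v(N_Y(D_e))\qquad(e\in E).$$
Admissibility of $v$ for $\Gamma$ is the same system without the term $\kappa_u(B)$. Hence, if $(u,v)$ is admissible, so are $u$ and $v$. Conversely, if $u$ and $v$ are admissible, so is $(u,tv)$ for large $t$. Admissible weightings exist for both bases, so (I1) and (I2) follow.

Consider CZ. By (M1) and the minimality of $z_X$ and $z_Y$,
$$z(\{x\}\times\Omega_Y)\ge z_X(x),\qquad z(B\times\{y\})\ge z(B\times\Omega_Y)+z_Y(y)\ge z_X(B)+z_Y(y).$$
By (M2), $z\le z_X*z_Y$, so equality holds throughout. Thus $z(\hat C)=z_X(C)$ and $z(\mathrm{cl}(B\times D_e))=z_X(B)+z_Y(D_e)$. With a common large $K$, the Z-weighting of the union is $(u,K^{z_X(B)}v)$, where $u$ and $v$ are the Z-weightings for $\Delta$ and $\Gamma$. This proves (I) for CZ. ∎

**Example 3.** Add to $\Delta=\{b\to f,\ p\to\neg f,\ p\to b\}$ the rules $b\to l$, $g\to\neg l$ and $g\to b$, where $g$ stands for "legless bird". The new rules are equivalent to $\{b\to l,\ b\wedge g\to\neg l,\ g\to b\}$, which is attached to $b$ with $y_0=l\wedge\neg g$. By (S) and (I2) we have $p\wedge b\mathrel{|\!\sim}l$, and the cut rule gives $p\mathrel{|\!\sim}l$. By symmetry $g\mathrel{|\!\sim}f$. Each exceptional subclass inherits the property that the other lacks. ∎

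Postulate (I) attaches properties to one class at a time. An uncontested property may also be attached to many classes at once.

**Proposition 1.** Let $l$ be a literal whose atom occurs in no antecedent of $\Delta$, and suppose that making $l$ true never changes a consequent from true to false. Let $d=\beta\to l$ be a rule of $\Delta$ such that $\Delta\setminus\{d\}$ is not equivalent to $\Delta$. Then, in CD and in CZ, $l$ follows from every $\alpha\models\beta$ that does not mention the atom of $l$.

*Proof.* By Lemma 1(b), the class $C$ of any rule is a union of antecedents, so it is invariant under flipping $l$. Its normal set is closed under making $l$ true. Hence no prime cube of $C$ fixes $l$ to be true, since that literal could be dropped. So making $l$ true never creates a violation of a canonical default. It remains to show that $(C_d,[\neg l])\in\Delta^*$, for then making $l$ true strictly lowers $\kappa_w$ within $[\beta]$.

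Take a model of $\Delta\setminus\{d\}$ that fails $d$. Its least worlds in $C_d$ violate no other rule whose verifying set lies in $C_d$. By Lemma 1(b) they lie in $[\beta]$. As $d$ fails, one of them, $\omega$, lies in $F_d$. Then $\omega\in R(C_d)$, and making $l$ true turns $\omega$ into a world of $N(C_d)$. So each prime cube containing $\omega$ lies in $[\neg l]$. Since $[\neg l]$ misses $N(C_d)\subseteq V_d$, we get $T_{C_d}(\omega)=\{[\neg l]\}$, and this cube is retained. ∎

### 5.2. Ambiguity preservation

**Lemma 8.** The union of two independent bases is consistent, and CD satisfies (A).

*Proof.* Write worlds as $(x,y,s)$ with $s\in\Omega_W$. A model $\kappa_1$ of $\Delta_1$ remains a model when all worlds $(x_0,s)$ are given rank 0. The same holds for a model $\kappa_2$ of $\Delta_2$ and the worlds $(y_0,s)$. After these changes, $\kappa_1(x,s)+\kappa_2(y,s)$ has minimum $\kappa_1(x,s)$ over $y$ and minimum $\kappa_2(y,s)$ over $x$. It is therefore a model of the union.

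Let $d\in\Delta_1$ have class $C$ in $\Delta_1$. Its class in the union contains $C\times\Omega_Y$, because minimizing a model of the union over $y$ gives a model of $\Delta_1$. By Lemma 1(b), $C$ contains no world $(x_0,s)$. Take $\kappa_1$ from Lemma 1(a), make the change above, and scale it until its distinct values differ by more than $\max\kappa_2$. The resulting sum shows that the class of $d$ in the union is exactly $C\times\Omega_Y$.

Every rule of $\Delta_2$ is verified at some world with $x=x_0$, so its verifying set is not contained in this class. Hence the normal set, the set $R$ and the prime cubes of $C\times\Omega_Y$ are those of $C$, multiplied by $\Omega_Y$. The symmetric statements hold for $\Delta_2$. So $(\Delta_1\cup\Delta_2)^*$ is the disjoint union of $\Delta_1^*$ and $\Delta_2^*$, and
$$\kappa_{(u,v)}(x,y,s)=\kappa_u(x,s)+\kappa_v(y,s),\qquad\kappa_u(x_0,s)=\kappa_v(y_0,s)=0.$$
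It follows that $(u,v)$ is admissible iff $u$ and $v$ are.

Now assume the hypotheses of (A), and fix admissible $u$ and $v$. The weighting $(tu,v)$ is admissible for all $t>0$. For large $t$, its least worlds in $[\alpha_1\wedge\alpha_2\wedge\gamma]$ minimize $\kappa_u$ over $[\alpha_1\wedge\gamma]$, so they satisfy $\psi$. Hence $\neg\psi$ is not a CD-consequence. The weighting $(u,tv)$ excludes $\psi$ in the same way. ∎

**Example 4.** Let $\Delta_1=\{q\to p,\ e\to p\}$ and $\Delta_2=\{r\to\neg p\}$: Quakers and ecologists are pacifists, and republicans are not. LCD derives $p$ from $q\wedge e\wedge r$, a result that its authors regard as questionable (Benferhat et al., 1995, Example 8). The two bases are independent, and $\Delta_1$ yields $q\wedge e\mathrel{|\!\sim}_{cd}p$ by Proposition 1. By Lemma 8, CD derives neither $p$ nor $\neg p$. ∎

Lemmas 5, 7 and 8 give the main result.

**Theorem 1.** On consistent bases over finite vocabularies, CD satisfies (R), (S), (I) and (A).

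CZ is induced by a single ranking, which refines $z$ by Lemma 4(b). Lemmas 5 and 7 therefore give its counterpart.

**Theorem 2.** On the same bases, CZ satisfies (R), (S), (I) and rational monotonicity. It contains both CD and system **Z**.

## 6. Three limits

One might hope to add rational monotonicity to Theorem 1, or to strengthen (I). We consider two natural stronger forms of inheritance.

The first is the independence half of conditional syntax splitting (Heyninck et al., 2023). Let $\Delta=\Delta_1\cup\Delta_2$, with $\Delta_1$ over $X\cup W$ and $\Delta_2$ over $Y\cup W$, where $X,Y,W$ are disjoint. Suppose that every valuation of $W$ extends to a world violating no rule. *Conditional independence* requires that
$$\alpha\wedge\eta\mathrel{|\!\sim}_\Delta\alpha'\quad\text{iff}\quad\alpha\wedge\eta\wedge\gamma\mathrel{|\!\sim}_\Delta\alpha'$$
for $\alpha,\alpha'\in\mathcal L(X)$, satisfiable $\gamma\in\mathcal L(Y)$, and complete conjunctions $\eta$ over $W$.

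The second allows two disjoint classes in place of one. Let $\Delta$ be over $X$, let $\beta_1,\beta_2\in\mathcal L(X)$ be satisfiable and mutually exclusive, and let $l$ be a literal whose atom is not in $X$. *Two-class inheritance* requires that, under $\Delta\cup\{\beta_1\to l,\ \beta_2\to\neg l\}$, the literal $l$ follow from every $\alpha\in\mathcal L(X)$ that entails $\beta_1$.

**Theorem 3.** No operator that satisfies (R) also satisfies any of the following combinations:

a) (I), (A) and rational monotonicity;

b) (S) and conditional independence;

c) (S) and two-class inheritance.

*Proof.* a) By (R) and rational monotonicity, each consequence relation is induced by a ranking. Let $\Delta_2=\{r\to\neg a\}$, over $\{r,a,b\}$. Choose $k\in\{b,\neg b\}$ so that $r\wedge a\wedge\neg k$ is ranked no higher than $r\wedge a\wedge k$. Let $\Delta_1=\{q\to a,\ q\to k\}$, and put
$$s_1=a\wedge k,\qquad s_2=a\wedge\neg k,\qquad s_3=\neg a\wedge\neg k.$$
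By (I2), $\Delta_1$ gives $q\wedge a\mathrel{|\!\sim}k$ and $q\wedge\neg k\mathrel{|\!\sim}a$. So, given $q$, it ranks $s_1<s_2<s_3$. Likewise $\Delta_2$ gives $r\wedge\neg k\mathrel{|\!\sim}\neg a$. So, given $r$, it ranks $s_3<s_2\le s_1$.

The two bases are independent. Apply (A) with $\alpha_1=q$, $\alpha_2=r$, $\psi=a$ and $\gamma=s_i\vee s_3$, for $i=1,2$. Given $q\wedge r$, the union must rank both $s_1$ and $s_2$ equally with $s_3$. But (I2), with $\Gamma=\{q\to k\}$, gives $q\wedge r\wedge a\mathrel{|\!\sim}k$, that is, $s_1<s_2$. This is a contradiction.

b) Write $a\rightleftarrows b$ for the four rules $a\to b$, $b\to a$, $\neg a\to\neg b$, $\neg b\to\neg a$. Let $\Delta$ consist of $a\rightleftarrows b$ and $a\rightleftarrows c$, and let $\Delta'$ consist of $c\rightleftarrows b$ and $c\rightleftarrows a$. Both are consistent: give rank 0 to the two worlds where all atoms agree, and rank 1 to the others.

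In **P**, formulae that follow by default from each other have the same consequences, by cautious monotonicity and cut. So $\Delta$ and $\Delta'$ are equivalent. Conditional independence for $\Delta$, with $W=\{a\}$, turns $a\mathrel{|\!\sim}b$ into $a\wedge\neg c\mathrel{|\!\sim}b$. For $\Delta'$, with $W=\{c\}$, it turns $\neg c\mathrel{|\!\sim}\neg b$ into $a\wedge\neg c\mathrel{|\!\sim}\neg b$. By (S), this contradicts (R).

c) Let $\Delta=\{a\to\neg b,\ b\to\neg a\}$. By cautious monotonicity and cut, the bases
$$\Delta\cup\{a\to l,\ b\wedge\neg a\to\neg l\}\qquad\text{and}\qquad\Delta\cup\{a\wedge\neg b\to l,\ b\to\neg l\}$$
are equivalent. They are consistent: give rank 0 to $a\wedge\neg b\wedge l$ and $\neg a\wedge b\wedge\neg l$, and rank 1 to the other worlds. Two-class inheritance gives $a\wedge b\mathrel{|\!\sim}l$ from the first base and $a\wedge b\mathrel{|\!\sim}\neg l$ from the second. By (S), this contradicts (R). ∎

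## 7. Conclusions

Applying Dempster's rule to a canonical base gives a system in which the desiderata of Benferhat, Saffiotti and Smets, as formalized in section 2, hold for all consistent bases over finite vocabularies. Their insensitivity to duplicated rules becomes invariance under equivalence. Given (R), (S) and (I), one can have ambiguity preservation or rational monotonicity, but not both.

The construction takes the atoms to be the properties that are inherited. For instance, $\{\top\to a,\ \top\to(a\leftrightarrow b)\}$ is equivalent to $\{\top\to a,\ \top\to b\}$, so it yields $\neg a\mathrel{|\!\sim}b$. Any operator satisfying (R), (S) and (I) must do the same. The canonical base can be exponentially larger than the given one, and we have not determined the complexity of the two relations.
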